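\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\Abd}{\mathsf{Abd}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\ptime}{\mathsf{P}}
\newcommand{\rp}{\mathsf{RP}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\sigtwo}{\Sigma^{\mathsf P}_2}
\newcommand{\Ftwo}{\mathbb{F}_2}

\title{Which Hypotheses Make Abduction Tractable?\\ Classifying Theories with Facts and Equivalences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In abduction over Belnap--Dunn logic, one may assume that a piece of information is reliable. Such a hypothesis is a constraint on two bits, so classifications of abduction with literal hypotheses do not cover it. We classify solution existence for every finite Boolean constraint language of theories that can state facts and equivalences, combined with every finite vocabulary of non-trivial hypothesis constraints. For observations with a fixed number $k\geq2$ of clauses, the problem is in $\rp$, $\np$-complete, or $\sigtwo$-complete, according to an explicit criterion that does not depend on $k$. Tractability has three sources: short solutions, disjoint paths in undirected graphs, and linear equations. Only the last uses randomness. We also classify the problem for unrestricted CNF observations. The results transfer to every finite-valued logic, for fragments that can state facts and equivalences about two-valued tests separating the truth values. For example, Horn abduction in Belnap--Dunn logic is $\np$-complete with information hypotheses, but $\sigtwo$-complete with reliability hypotheses.
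\end{abstract}

\section{Introduction}
An abduction problem consists of a \emph{theory} $\Gamma$, an \emph{observation} $\chi$, and a set $\Hyp$ of \emph{hypotheses}. A solution is a subset of $\Hyp$ that is consistent with $\Gamma$ and, together with $\Gamma$, entails $\chi$. In classical propositional logic, deciding whether there is a solution is $\sigtwo$-complete~\cite{EG}. Much work has therefore gone into finding the restrictions under which solutions can be computed efficiently.

\paragraph{Abduction with Literal Hypotheses}
Creignou and Zanuttini~\cite{CZ} and Nordh and Zanuttini~\cite{NZ} classify abduction according to the constraints allowed in the theory. Mahmood, Meier, and Schmidt~\cite{MMS} give parameterised classifications, with the size of the observation among the parameters. In these works, hypotheses are literals.

Arbitrary formulas have long been used as hypotheses~\cite{Poole}, but less is known about their effect on complexity. Creignou, Egly, and Schmidt~\cite{CES} classify the related problem of finding an argument for a claim. There, the claim and the candidate premises come from one language, and there is no background theory. Wrona~\cite{Wrona} treats the languages of theories and hypotheses as separate parameters and gives a sufficient condition for tractability.

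\paragraph{Abduction with Reliability Hypotheses}
The choice of hypotheses is central in non-classical abduction~\cite{BIK,IK}. Bienvenu, Inoue, and Kozhemiachenko~\cite{BIK} propose two vocabularies for the four-valued Belnap--Dunn logic $\BD$~\cite{Belnap,Dunn}. One uses $\triangle p$, which holds when there is evidence for $p$. The other uses $\circ p$, which holds when there is evidence on exactly one side, and its negation $\bullet p$. They show that both vocabularies give $\sigtwo$-complete existence problems, and ask whether Horn fragments are easier. On restricted theories, the two vocabularies turn out to behave very differently.

\begin{example}\label{ex:paths}
Let the vertices of a graph be witnesses, and let $\triangle u$ mean that $u$ has testified. For each edge $uv$ there is a report $r$, which $u$ would support and $v$ would dispute. The theory contains $\triangle u\leftrightarrow\triangle r$ and $\triangle\neg r\leftrightarrow\triangle v$. The hypothesis $\bullet r$ then says that both witnesses have testified or neither has.

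Add the facts $\triangle s_1$ and $\neg\triangle s_0$, and observe $\triangle t_1\wedge\neg\triangle t_0$. There is a solution iff the graph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_0$ to $t_0$. This is decidable in polynomial time~\cite{RS}, although solutions can be arbitrarily long. Replacing $\leftrightarrow$ with $\rightarrow$ makes the edges directed, and abduction becomes $\np$-hard (Lemma~\ref{lem:imp}).
\end{example}

\paragraph{Contributions}
We classify solution existence by the language of theories and the vocabulary of hypotheses together. Both are finite sets of Boolean relations, and neither has to be expressible in the other. We require that theories can state facts and equivalences, and we exclude valid and unsatisfiable hypotheses.

For observations with a fixed number $k\geq2$ of clauses, we identify six tractable classes, up to duality. Three have solutions of bounded size. Two are solved by graph minor algorithms. The last consists of linear equations and is solved in randomised polynomial time. Every other case is $\np$-complete or $\sigtwo$-complete, already for a conjunction of two literals (Theorem~\ref{thm:main}). We are not aware of an earlier classification covering all vocabularies. Theorem~\ref{thm:unbounded} treats unrestricted CNF observations.

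The results apply to any finite-valued logic, provided the fragment can state facts and equivalences about two-valued tests that separate the truth values. For $\BD$, we obtain the complexity of both vocabularies of~\cite{BIK} on all such fragments, including the Horn ones (Corollary~\ref{cor:BD}).

\paragraph{Plan of the Paper}
Sections~\ref{sec:logics} and~\ref{sec:abduction} define fragments, vocabularies, and the six classes. Section~\ref{sec:algorithms} gives the algorithms. Section~\ref{sec:gadgets} presents three sources of hardness, and Section~\ref{sec:complexity} proves the classification. Section~\ref{sec:discussion} discusses what remains open.

\section{Finite-Valued Logics and their Fragments}\label{sec:logics}
Let $D$ be a finite set of at least two truth values. Fix \emph{tests} $t_1,\ldots,t_m:D\to\{0,1\}$ such that any two values differ on some test. We can then regard $D$ as a subset of $\{0,1\}^m$.

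\begin{definition}[Schemata and fragments]\label{def:fragment}
A \emph{schema} is a formula whose variables may be replaced by arbitrary variables. We identify a schema in $r$ variables with the set of tuples in $D^r\subseteq\{0,1\}^{mr}$ that satisfy it. A \emph{fragment} is a finite set of schemata that contains all \emph{facts} $t_i(p)=0$ and $t_i(p)=1$, and all \emph{equivalences} $t_i(p)=t_j(q)$.
\end{definition}

In $\BD$, we use the tests $p^+=\triangle p$ and $p^-=\triangle\neg p$. The values true, false, both, and neither become $10$, $01$, $11$, and $00$. The two vocabularies of~\cite{BIK} are as follows.
\begin{itemize}
\item The \emph{information hypotheses} $\triangle p$, $\triangle\neg p$, $\neg\triangle p$, $\neg\triangle\neg p$ express $p^+=1$, $p^-=1$, $p^+=0$, $p^-=0$.
\item The \emph{reliability hypotheses} $p$, $\neg p$, $\circ p$, $\bullet p$ express $p^+=1$, $p^-=1$, $p^+\neq p^-$, $p^+=p^-$.
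\end{itemize}

From now on, connectives applied to Boolean variables are classical. A \emph{term} is a conjunction of literals. An \emph{edge} is a constraint $x=y$ or $x\neq y$. A clause is \emph{negative} if all its literals are. A formula is \emph{negative} if it is a conjunction of negative clauses, and \emph{essentially negative} if positive literals are also allowed as conjuncts. Negative formulas define exactly the relations that are downward closed in the coordinatewise order. The \emph{dual} of a notion is obtained by exchanging $0$ and $1$.

\begin{definition}[Languages]
A \emph{language} is a finite set $\Theta$ of Boolean relations containing $\{0\}$, $\{1\}$, and equality. It \emph{defines} the relations obtainable from its members by conjunction and existential quantification. It has one of the following types if each of its relations is a conjunction of the listed constraints.
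\begin{center}
\begin{tabular}{ll}
equational & literals and equalities\\
2-affine & literals and edges\\
affine & linear equations over $\Ftwo$\\
Krom & clauses with at most two literals\\
IHS & negative clauses, positive literals, and implications $x\to y$\\
Horn & clauses with at most one positive literal
\end{tabular}
\end{center}
A language is \emph{Schaefer} if it is Horn, dual Horn, Krom, or affine.
\end{definition}

Each type is inherited by definable relations, and satisfiability over a Schaefer language is in $\ptime$~\cite{Schaefer}. We use the following standard consequences of Post's lattice~\cite{Post,Schaefer,CKZ}. They rely on the presence of both constants.

\begin{proposition}\label{prop:post}
Let $\Theta$ be a language.
\begin{enumerate}
\item If $\Theta$ is not Schaefer, it defines all relations.
\item If $\Theta$ is Krom, but not Horn, dual Horn, or affine, it defines all Krom relations.
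\item If $\Theta$ is affine but not 2-affine, it defines all affine relations. If it is affine and Horn, it is equational.
\item If $\Theta$ is Horn but not IHS, it defines all Horn relations. If it is Horn and does not define $x\to y$, every relation it defines is a conjunction of negative clauses, positive literals, and equalities.
\item If $\Theta$ is not affine, it defines $x\to y$, $x\vee y$, or $\neg x\vee\neg y$. If it is not Horn, it defines $x\vee y$ or $x\neq y$.
\end{enumerate}
\end{proposition}

\section{Abduction with Arbitrary Vocabularies}\label{sec:abduction}
The tests of a many-valued variable must form a tuple of $D$, whether or not a hypothesis about that variable is adopted. We therefore give each hypothesis a \emph{context}, which always holds.

\begin{definition}[Vocabularies, problems, and solutions]
A \emph{vocabulary} for a language $\Theta$ is a finite non-empty set $\Lambda$ of pairs $(U,W)$ with $W\in\Theta$ and $\varnothing\neq U\subsetneq W$. An \emph{abduction problem} over $(\Theta,\Lambda)$ is a triple $\langle\Gamma,\chi,\Hyp\rangle$ where
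\begin{itemize}
\item $\Gamma$ is a finite set of constraints $R(\bar x)$ with $R\in\Theta$;
\item $\chi$ is a conjunction of clauses of arbitrary length;
\item $\Hyp$ is a finite set of constraints $U(\bar x)$ with $(U,W)\in\Lambda$ and $W(\bar x)\in\Gamma$.
\end{itemize}
A \emph{solution} is a set $\tau\subseteq\Hyp$ such that $\Gamma\cup\tau$ is satisfiable and entails $\chi$. The problem $\Abd_k(\Theta,\Lambda)$ asks whether a solution exists when $\chi$ has at most $k$ clauses. In $\Abd_\infty(\Theta,\Lambda)$, the number of clauses is unrestricted.
\end{definition}

Ordinary Boolean hypotheses are the case in which $W$ is a full relation. Adding full relations to $\Theta$ changes nothing.

\begin{proposition}\label{prop:transfer}
Take a fragment of a finite-valued logic and a finite non-empty set of hypothesis schemata, none valid or unsatisfiable. Let $\Lambda$ contain $(U,D^r)$ for each hypothesis schema $U$ in $r$ variables. Let $\Theta$ consist of the fragment, the constants, equality, $D$, and these relations $D^r$. Then, for finite or infinite $k$, solution existence for observations with at most $k$ clauses over tests is polynomially equivalent to $\Abd_k(\Theta,\Lambda)$.
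\end{proposition}
\begin{proof}
In one direction, treat the tests of each variable as Boolean variables constrained by $D$, and add the contexts.

In the other, fix a non-constant test $t$ and represent a Boolean variable $x$ by $t(p_x)$. Constants and equalities become facts and equivalences. For any other constraint or hypothesis $R(\bar x)$ with $R\subseteq D^r$, take $r$ fresh variables and equate their tests with $\bar x$ in the theory. Unless $R=D^r$, apply the schema $R$ to them. The equivalences alone impose only $D^r(\bar x)$, which $\Gamma$ already entails.
\end{proof}

\begin{convention}
We say that $(U,W)$ \emph{is} a term, an edge, and so on, if $U=W\cap F$ for a relation $F$ of that form. We write $\Omega$ for the language $\Theta\cup\{U\mid(U,W)\in\Lambda\}$, and $w$ for its largest arity.
\end{convention}

\begin{definition}[Tractable classes]\label{def:classes}
We consider the following classes of pairs $(\Theta,\Lambda)$. Each class also includes the duals of its members.
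\begin{center}
\begin{tabular}{lll}
& $\Theta$ is & every member of $\Lambda$ is\\\midrule
(S1) & Krom & a term\\
(S2) & Horn & negative\\
(S3) & IHS & essentially negative\\
(D1) & 2-affine & a term or a single edge\\
(D2) & equational & essentially negative or a single equality\\
(L) & affine & a single linear equation
\end{tabular}
\end{center}
\end{definition}

\section{Generating Solutions}\label{sec:algorithms}
Throughout this section, $k$ is fixed. We replace each hypothesis by the formula $F$ of the stated form, to which it is equivalent under $\Gamma$. It suffices to decide existence. Indeed, deleting hypotheses for as long as a solution remains produces a subset-minimal solution.

\subsection{Short Solutions}
We use the following observation twice.
\begin{quote}
$(*)$ If a set of positive literals, implications, and negative clauses is unsatisfiable, then all variables of some negative clause are reachable from positive literals along implications.
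\end{quote}
Otherwise, setting exactly the reachable variables to $1$ gives a model.

The next theorem extends arguments that are familiar for literal hypotheses~\cite{CZ,NZ}.

\begin{theorem}\label{thm:short}
In classes (S1)--(S3), $\Abd_k(\Theta,\Lambda)$ is in $\ptime$.
\end{theorem}
\begin{proof}
Let $\tau$ be a solution and $C$ a clause of $\chi$. View $\neg C$ as a set of literals, so that $\Gamma\cup\tau\cup\neg C$ is unsatisfiable. We bound the number of hypotheses needed for this.

In (S1), a set of literals inconsistent with a Krom theory has a subset of size at most two with the same property. So two hypotheses suffice. In (S2), either $\Gamma\cup\neg C$ is unsatisfiable, or its least model violates a hypothesis. In the latter case all its models do, so one hypothesis suffices. In (S3), $w+1$ hypotheses suffice by $(*)$.

We can thus try all sets of at most $k(w+1)$ hypotheses. Each is checked in polynomial time, since $\Omega$ is Schaefer.
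\end{proof}

\subsection{Solutions as Disjoint Paths}
We use the following theorem of Kawarabayashi, Reed, and Wollan~\cite{KRW}, which extends~\cite{RS}; see also~\cite{Huynh}. Fix $\ell$. Given a graph and $\ell$ pairs of vertices, one can decide in polynomial time whether the pairs are joined by vertex-disjoint paths whose lengths have prescribed parities.

\begin{theorem}\label{thm:paths}
In classes (D1) and (D2), $\Abd_k(\Theta,\Lambda)$ is in $\ptime$.
\end{theorem}
\begin{proof}
Reject if $\Gamma$ is unsatisfiable. Otherwise, solve $\Gamma$ and replace each variable by a constant, a free variable, or, in (D1), a negated free variable. We may now assume $\Gamma=\varnothing$. Each hypothesis is either an edge between distinct variables or a \emph{local} formula on at most $w$ variables. Local formulas are terms in (D1) and essentially negative in (D2). A path of edges implies an edge between its ends, which we call its \emph{sum}.

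A \emph{skeleton} consists of a set $X$ of variables, a set $\tau_0$ of local hypotheses over $X$, and a set $\sigma$ of edges over $X$, not necessarily from $\Hyp$. We require that
\begin{enumerate}
\item[(a)] $\tau_0\cup\sigma$ is satisfiable and entails $\chi$;
\item[(b)] the members of $\sigma$ are sums of paths in $\Hyp$ whose interiors are pairwise disjoint and avoid $X$.
\end{enumerate}
Given a skeleton, $\tau_0$ and the paths form a solution. They entail $\tau_0\cup\sigma$, and any model of $\tau_0\cup\sigma$ on $X$ extends along the paths.

Conversely, let $\tau$ be a solution and $C$ a clause of $\chi$. In (D1), the edges of $\tau$ are satisfiable. Hence two literals of $\tau\cup\neg C$ conflict along a path of these edges, possibly of length zero. In (D2), we apply $(*)$. In both cases, $C$ follows from at most $w+1$ local hypotheses and the sums of at most $w$ paths. Collect these for all clauses. Let $\tau_0$ be the set of local hypotheses obtained, and let $X_0$ contain their variables and the ends of the paths. The size of $X_0$ is bounded in terms of $k$ and $w$.

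Take a minimal set of edges of $\tau$ that connects the same pairs in $X_0$ as the edges of $\tau$ do. This is a forest with all leaves in $X_0$. Since $\tau$ is satisfiable, any two paths in $\tau$ with the same ends have the same sum. Thus $\tau_0$ and the forest still imply everything that was used. Add the vertices of degree at least three to $X_0$ to obtain $X$, so that $|X|\leq2|X_0|$. Cutting the forest at $X$ gives a skeleton of bounded size.

There are polynomially many candidates of this size, and (a) is decidable in polynomial time. To decide (b), subdivide each equality in $\Hyp$ once, so that the sum of a path is determined by the parity of its length. Give each member of $\sigma$ its own copies of its two ends, with the same neighbours, and delete the original vertices of $X$. What remains is a disjoint paths problem with parities and a bounded number of pairs.
\end{proof}

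\subsection{Solutions from Linear Equations}
The affine case leads to a question about binary matroids. A special case of it asks for a circuit through prescribed elements. This was solved for three elements by Seymour~\cite{Seymour} (see also~\cite{GGW}) and for regular matroids by Fomin et al.~\cite{FGLS}. We prove the version that we need as a tool, without claiming priority for it. The use of group algebras of characteristic two comes from Koutis~\cite{Koutis} and Williams~\cite{Williams}.

\begin{lemma}\label{lem:matroid}
Let $A$ be a matrix over $\Ftwo$ with $r$ independent rows and with columns $a_e$, each carrying a label $\lambda_e\in\Ftwo^k$. Let $s\in\Ftwo^r$ and $\lambda\in\Ftwo^k$. For fixed $k$, it is in $\rp$ to decide whether some linearly independent set of columns has sum $s$ and label sum $\lambda$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Otherwise, let $K$ be a field of characteristic two with $4r\leq|K|<8r$. Let $\mathcal R$ be the group algebra of $\Ftwo^k$ over $K$. It has basis elements $\xi^\mu$ for $\mu\in\Ftwo^k$, with $\xi^\mu\xi^\nu=\xi^{\mu+\nu}$. Let $\mathfrak m$ be the ideal of elements whose coefficients sum to zero. Every element of $\mathfrak m$ has square zero. As $\mathfrak m$ has $k$ generators, $\mathfrak m^{k+1}=0$.

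Give each column a weight $y_e\in K$. For a column basis $B$, put $y^B=\prod_{e\in B}y_e$. For $a\in\Ftwo^r$, let $\lambda_B(a)$ be the label sum of the unique subset of $B$ with sum $a$. Define
\[
Z=\sum_B y^B,\qquad Z_a=\sum_B y^B\xi^{\lambda_B(a)}.
\]
Let $N$ be the coefficient of $\xi^\lambda$ in $Z_s$. Every independent set extends to a basis, and distinct bases give distinct monomials. So $N$ is a non-zero polynomial in the weights iff the answer is yes. In that case $ZN$ has degree $2r$, and by the Schwartz--Zippel lemma it is non-zero at random weights with probability at least $1/2$. It remains to compute $Z$ and, when $Z\neq0$, to compute $Z_s$.

Put $L=A\,\mathrm{diag}(y)A^{\mathsf T}$. The Cauchy--Binet formula gives $\det L=Z$. Write $t^a=\prod_jt_j^{a_j}$ and consider the polynomials
\[
f_i(t_1,\ldots,t_r)=\sum_e A_{ie}\,y_e\,(1+\xi^{\lambda_e}t^{a_e})\qquad(1\leq i\leq r).
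\]
We first find a common root $\zeta\in(1+\mathfrak m)^r$. Start from $\zeta=(1,\ldots,1)$, where all $f_i(\zeta)$ lie in $\mathfrak m$. Suppose that they all lie in $\mathfrak m^j$, and put $d=L^{-1}f(\zeta)$. The Jacobian of $f$ at $\zeta$ equals $L$ modulo $\mathfrak m$, so
\[
f(\zeta+d)\equiv f(\zeta)+Ld=0\pmod{\mathfrak m^{j+1}}.
\]
After $k$ such steps, $f(\zeta)=0$. We claim that
\begin{equation}\label{eq:identity}
Z_a=Z\,\zeta^a\quad\text{for every }a\in\Ftwo^r.
\end{equation}

Work in $\mathcal S=\mathcal R[t_1,\ldots,t_r]/(t_1^2+1,\ldots,t_r^2+1)$. Each $1+\xi^{\lambda_e}t^{a_e}$ has square zero in $\mathcal S$, and permanents equal determinants in characteristic two. Therefore
\[
\prod_i f_i=\sum_By^B\prod_{e\in B}(1+\xi^{\lambda_e}t^{a_e})=\sum_aZ_at^a.
\]
On the other hand, $\zeta_j^2=1$, so evaluation at $\zeta$ is a homomorphism from $\mathcal S$ to $\mathcal R$. Its kernel is generated by the $r$ elements $\eta_j=1+\zeta_jt_j$, each of square zero. Every $f_i$ lies in the kernel, so $\prod_if_i=g\prod_j\eta_j$ for some $g\in\mathcal S$. The kernel annihilates $\prod_j\eta_j$, and hence
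\[
\prod_if_i=g(\zeta)\prod_j\eta_j=g(\zeta)\sum_a\zeta^at^a.
\]
Comparing coefficients gives $Z_a=g(\zeta)\zeta^a$. Taking $a=0$ shows that $g(\zeta)=Z$, which proves~\eqref{eq:identity}. As $\mathcal R$ has dimension $2^k$, we can compute $\zeta$ and $Z_s$ in polynomial time.
\end{proof}

\begin{theorem}\label{thm:linear}
In class (L), $\Abd_k(\Theta,\Lambda)$ is in $\rp$.
\end{theorem}
\begin{proof}
Assume that $\Gamma$ is satisfiable. Send each model of $\Gamma$ to the vector in $\Ftwo^{\Hyp}$ that marks the hypotheses it violates. This map is affine. By Gaussian elimination, its image can be written as $V=\{v\mid Av=s\}$, where $A$ has independent rows. Let $V_j$ be the image of the models that falsify the $j$th clause of $\chi$. It is an affine subspace or empty.

If there is a solution, then some maximal consistent set of hypotheses is a solution. These maximal sets are the zero sets of the vectors $v\in V$ with minimal support. A vector of $V$ has minimal support iff the columns of $A$ in its support are independent. All models of $\Gamma$ and the zero set of such a $v$ are sent to $v$. Hence this set entails the $j$th clause under $\Gamma$ iff $v\notin V_j$.

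Write each $V_j$ as the set of common zeros of at most $|\Hyp|+1$ affine functions. Try every way of choosing one function $g_j$ for each $j$. For each choice, we ask for a vector $v\in V$ with independent support and $g_j(v)=1$ for all $j$. This is an instance of Lemma~\ref{lem:matroid}, with the linear parts of the $g_j$ as labels.
\end{proof}

\section{Complexity of Optional Constraints}\label{sec:gadgets}
A conjunction of hypotheses cannot simply be used as one hypothesis, because a solution may adopt only part of it. The next definition accounts for this.

\begin{definition}[Gadgets]
A \emph{gadget} consists of a theory $\Gamma_0$ and hypotheses $\Hyp_0$ over $(\Theta,\Lambda)$, together with a tuple of distinct variables called \emph{ports}. A set $\tau\subseteq\Hyp_0$ \emph{induces} the projection of the models of $\Gamma_0\cup\tau$ onto the ports.
\begin{itemize}
\item A relation is \emph{mandatory} if $\Theta$ defines it.
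\item A relation $R$ is \emph{optional} if there is a gadget in which $\varnothing$ induces the full relation, some set induces $R$, and no other relation is induced.
\end{itemize}
\end{definition}

In reductions, we may use mandatory relations in the theory and optional relations as hypotheses. Each use is replaced by a copy of the definition or gadget, with fresh internal variables. Fixing coordinates of an optional relation to constants, or projecting them away, again gives an optional relation.

\begin{lemma}\label{lem:either}
Suppose that $\Omega$ defines $R$. If $R$ is a clause, or if $\Omega$ is affine and $R$ is a single linear equation, then $R$ is mandatory or optional.
\end{lemma}
\begin{proof}
Take a definition of $R$. Put its $\Theta$-constraints into $\Gamma_0$. Put the other constraints into $\Hyp_0$ and their contexts into $\Gamma_0$. Then $\Hyp_0$ induces $R$. Every subset induces a relation containing $R$, and this relation is affine in the second case. So it is $R$ or the full relation. If $\varnothing$ induces $R$, then $R$ is mandatory. Otherwise, $R$ is optional.
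\end{proof}

We now give three sources of hardness. Each reduction uses an observation that is a conjunction of at most two literals.

\begin{lemma}\label{lem:imp}
If $x\to y$ is optional, then $\Abd_2(\Theta,\Lambda)$ is $\np$-hard.
\end{lemma}
\begin{proof}
It is $\np$-hard to decide whether a digraph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW}. Use a hypothesis $u\to v$ for each arc, the facts $s_1$ and $\neg t_2$, and the observation $t_1\wedge\neg s_2$.

A set of arcs is consistent iff it contains no path from $s_1$ to $t_2$. A consistent set entails the observation iff it contains paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. If these paths met, they would give a path from $s_1$ to $t_2$. Conversely, two disjoint paths form a solution.
\end{proof}

\begin{definition}[Guarded edges]
Call the relations $(x=y)\wedge\neg z$ and $(x=y)\wedge(\neg x\vee\neg z)$ \emph{live}. A \emph{guarded edge} is a gadget with ports $x,y,z$ in which $\varnothing$ induces the full relation, some set induces a live relation, and every induced relation is live or downward closed. We call $z$ its \emph{guard}.
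\end{definition}

The next reduction adapts the one for paths avoiding forbidden pairs~\cite{GMO}.

\begin{lemma}\label{lem:guard}
If there is a guarded edge or its dual, then $\Abd_1(\Theta,\Lambda)$ is $\np$-hard.
\end{lemma}
\begin{proof}
By duality, assume that there is a guarded edge. Take a CNF with $n$ clauses and introduce vertices $u_0,\ldots,u_n$. For each occurrence $o$ of a literal in the $j$th clause, join $u_{j-1}$ to $u_j$ by a new path $P_o$ of guarded edges, and mark an inner vertex $z_o$. For each occurrence $o'$ of the opposite literal, let one edge of $P_o$ have the guard $z_{o'}$. All other guards are fresh variables. Add the fact $u_0$ and observe $u_n$.

Suppose that the CNF is satisfiable. Choose a true occurrence in each clause and make the edges of its path live. Adopt no other hypotheses. This entails $u_n$. It is consistent, because we can give the value $1$ to the chosen paths and $0$ to all other ports.

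Conversely, take a solution. Let $Y$ be the set of vertices joined to $u_0$ by live edges. Every model gives them the value $1$. Take a model and reset all ports outside $Y$ to $0$. Downward closed relations remain satisfied. A live edge with both ends in $Y$ had the values $110$ and keeps them. Any other live edge has both ends outside $Y$. It now has the values $000$, or it had the values $001$ and keeps them. The new assignment therefore extends to a model, and so $u_n\in Y$.

It follows that every clause has an occurrence $o$ for which $P_o$ is entirely live and lies in $Y$. Two such occurrences cannot be opposite, since a live edge would then have the values $111$. Hence the CNF is satisfiable.
\end{proof}

\begin{lemma}\label{lem:sources}
There is a guarded edge or its dual in each of the following cases.
\begin{enumerate}
\item Equality is optional and $\neg x\vee\neg y$ is mandatory.
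\item A live relation is optional.
\item The conjunction of an edge with a literal on a third variable is optional.
\item Both equations $x+y+z=\alpha$, for $\alpha\in\Ftwo$, are optional, and so is a conjunction of two literals on distinct variables.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v$ be an internal variable. For Statement~1, use the hypotheses $x=v$ and $v=y$ and the constraint $\neg v\vee\neg z$. Either hypothesis alone induces a negative clause, and both together induce a live relation. Statement~2 is immediate.

For Statement~3, assume by duality that the literal is $\neg z$. If the edge is an equality, the relation is live. Otherwise, disequality is optional by projection, and we use the hypotheses $(x\neq v)\wedge\neg z$ and $v\neq y$. For Statement~4, up to duality we can use $(v=\alpha)\wedge\neg z$ and $x+y+v=\alpha$. In both constructions, the first hypothesis alone induces $\neg z$, the second alone induces the full relation, and together they induce $(x=y)\wedge\neg z$.
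\end{proof}

\begin{lemma}\label{lem:triple}
If $(x=y)\wedge(z=x+\alpha)$ is optional for some $\alpha\in\Ftwo$, then $\Abd_2(\Theta,\Lambda)$ is $\np$-hard.
\end{lemma}
\begin{proof}
The following problem is $\np$-complete~\cite{LLMT}. Given a graph $G$ of maximum degree three and non-adjacent vertices $s,t$ of degree two, decide whether an induced cycle passes through $s$ and $t$.

Give each edge $e$ of $G$ a variable $x_e$ and a sign $\sigma_e\in\Ftwo$, and write $x'_e=x_e+\sigma_e$. If $\alpha=0$, all signs are $0$. If $\alpha=1$, choose signs so that no vertex meets three edges of the same sign. Such signs are obtained by merging the colours of a proper $4$-edge-colouring in pairs, and Vizing's algorithm finds such a colouring in polynomial time.

For each vertex other than $s$ and $t$, take the hypothesis that $x'_e$ has the same value on all edges at that vertex. For degree three, this is the given relation up to the order of its coordinates. For degree two, it is a projection of that relation. Vertices of smaller degree need no hypothesis. Let $e_0,e_1$ be the edges at $s$, and add the facts $x'_{e_i}=i$. Take fresh variables $q_0,q_1$ and the four hypotheses $q_i=x'_e$, where $e$ is an edge at $t$. These too are projections of the given relation. Observe $\neg q_0\wedge q_1$.

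Suppose that an induced cycle passes through $s$ and $t$. Deleting $s$ and $t$ from it leaves paths $P_0$ and $P_1$, where $P_i$ meets $e_i$. No edge of $G$ meets both paths. Adopt the hypotheses of their vertices, and equate $q_i$ with $x'_e$ for the edge $e$ from $P_i$ to $t$. This is a solution.

Conversely, take a solution and read it as a set of equalities between the $x'_e$ and the $q_i$. Let $Y_i$ be the class of $x'_{e_i}$. Consistency gives $Y_0\cap Y_1=\varnothing$. Other classes can take either value, so $q_i\in Y_i$. A shortest chain of equalities from $e_i$ to an edge at $t$ uses only vertex hypotheses. It yields a path $P_i$ in $G-\{s,t\}$ from an end of $e_i$ to a neighbour of $t$, all of whose incident edges have their variables in $Y_i$. Thus $P_0$ and $P_1$ are disjoint and non-adjacent. After shortening them to induced paths, we obtain an induced cycle through $s$ and $t$.
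\end{proof}

\section{Complexity of Abduction}\label{sec:complexity}
\subsection{Observations with Boundedly Many Clauses}

\begin{theorem}\label{thm:main}
Let $\Theta$ be a finite set of Boolean relations containing both constants and equality, let $\Lambda$ be a vocabulary for $\Theta$, and fix $k\geq2$.
\begin{enumerate}
\item In classes (S1)--(S3), (D1), and (D2), $\Abd_k(\Theta,\Lambda)$ is in $\ptime$. In class (L), it is in $\rp$.
\item If $(\Theta,\Lambda)$ is in none of these classes and $\Omega$ is Schaefer, it is $\np$-complete.
\item If $\Omega$ is not Schaefer, it is $\sigtwo$-complete.
\end{enumerate}
The lower bounds hold for observations that are conjunctions of at most two literals.
\end{theorem}
\begin{proof}
Statement~1 follows from Theorems~\ref{thm:short}--\ref{thm:linear}. For the other upper bounds, guess $\tau$ and make at most $k+1$ satisfiability tests over $\Omega$.

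For hardness in Statement~3, we first show that all non-empty clauses with at most four literals are optional. Suppose that $\Theta$ is Schaefer. A clause with four positive and four negative literals is defined by $\Omega$ but not by $\Theta$. It is optional by Lemma~\ref{lem:either}, and fixing coordinates gives the shorter clauses. If $\Theta$ is not Schaefer, every relation is mandatory. Choose $(U,W)\in\Lambda$, $u\in U$, and $b\in W\setminus U$. For a clause $C$, combine the hypothesis $U(\bar x)$ on fresh variables with the constraint $\bar x\in\{u,b\}\wedge(\bar x=u\to C)$. This makes $C$ optional.

We can now use the reduction of~\cite{EG}. Given $\exists X\forall Y\,(T_1\vee\dots\vee T_n)$ in 3DNF, take a fresh variable $q$ as the observation. The hypotheses are the literals over $X$ and the clauses $T_i\to q$. A witnessing assignment to $X$, together with all these clauses, is a solution. Conversely, the literals of a solution are consistent and entail $T_1\vee\dots\vee T_n$.

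It remains to prove hardness in Statement~2. Up to duality, the following four cases cover all Schaefer languages $\Omega$.

\medskip\noindent
\emph{Case 1: $\Omega$ is Krom, but not Horn, dual Horn, or affine.}
By Proposition~\ref{prop:post} and Lemma~\ref{lem:either}, each of $x\to y$, $x\vee y$, and $\neg x\vee\neg y$ is mandatory or optional. If the first is optional, Lemma~\ref{lem:imp} applies. If one of the other two is optional, then $\exists z\,((\neg x\vee\neg z)\wedge(z\vee y))$ makes the first optional. So assume that all binary clauses are mandatory.

Since (S1) fails, some $(U,W)$ is not a term. Thus some $b\in W\setminus U$ satisfies every literal that holds throughout $U$. As $U$ is Krom, $b$ falsifies a clause $l_1\vee l_2$ that holds throughout $U$. Neither literal holds throughout $U$ by itself. Combine the hypothesis $U$ with the constraints $x\to\neg l_1$ and $l_2\to y$, where $x,y$ are fresh ports. Without the hypothesis, the tuple $b$ permits all values of the ports. With it, $x\to y$ holds. A tuple of $U$ falsifying $l_1$ permits $11$, and one falsifying $l_2$ permits $00$ and $01$. Hence $x\to y$ is optional.

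\medskip\noindent
\emph{Case 2: $\Omega$ is Horn and $\Theta$ is not affine.}
Suppose first that some $(U,W)$ is not essentially negative. Let $u_0$ be the least tuple of $U$. The relation $\{b\mid u_0\leq b\leq u\text{ for some }u\in U\}$ is essentially negative and contains $U$. Hence there are $u\in U$ and $b\in W\setminus U$ with $u_0<b<u$.

Put one variable $x$ in all coordinates where $u_0$ and $b$ differ, and one variable $y$ where $b$ and $u$ differ. Fix the remaining coordinates to their common values. The context now permits $00$, $10$, and $11$. The hypothesis permits $00$ and $11$, but not $10$.

If implication is mandatory, adding $x'\to x$ and $y\to y'$ makes $x'\to y'$ optional. If it is not mandatory, the context cannot be $y\to x$, so it is full. Then implication or equality is optional. Moreover, $\neg x\vee\neg y$ is mandatory by Proposition~\ref{prop:post}(5). Thus Lemma~\ref{lem:imp} applies, or Lemmas~\ref{lem:sources}(1) and~\ref{lem:guard} do.

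Now suppose that all members of $\Lambda$ are essentially negative. Since (S3) fails, $\Theta$ defines every Horn relation. Since (S2) fails, some $(U,W)$ has tuples $b<u$ with $u\in U$ and $b\in W\setminus U$. Putting a variable $z$ where they differ and fixing the other coordinates makes the literal $z$ optional. The constraint $x\wedge z\to y$ then makes $x\to y$ optional.

\medskip
In the last two cases, $\Theta$ is affine, and we can remove contexts. For $(U,W)\in\Lambda$, choose coordinates onto which $W$ projects bijectively with the full relation as its image. Let $U'$ be the projection of $U$ onto them. Then $U'$ is optional and is defined by $\Omega$. Also, $U$ is the conjunction of $W$ and $U'$. So if $U'$ has one of the forms in Definition~\ref{def:classes}, then so does $(U,W)$.

\medskip\noindent
\emph{Case 3: $\Omega$ is affine but not 2-affine.}
Each equation $x+y+z=\alpha$ is mandatory or optional. If one is mandatory, $\Theta$ defines all affine relations. In that event, choose $(U,W)\in\Lambda$, $u\in U$, and $b\in W\setminus U$. The hypothesis $U(\bar v)$ and the constraint
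\[
\bar v=u+(x+y+z+\alpha)(u+b)
\]
make the equation optional, for either $\alpha$. So both equations are always optional.

Since (L) fails, some $U'$ has codimension at least two. Fix a maximal set of coordinates that vary independently on $U'$, and project onto two of the others. This makes a conjunction of two literals optional. Lemmas~\ref{lem:sources}(4) and~\ref{lem:guard} apply.

\medskip\noindent
\emph{Case 4: $\Omega$ is 2-affine, or $\Omega$ is Horn and $\Theta$ is affine.}
In the Horn alternative, $\Theta$ is equational. If $\Omega$ defines $x\to y$, then this relation is optional and we are done. By Proposition~\ref{prop:post}(4), we may thus assume in this alternative that each $U'$ is a conjunction of negative clauses, positive literals, and equalities.

In either alternative, group the non-constant coordinates of $U'$ into classes, putting two together when $U'$ implies an edge between them. Let $Q$ be the projection of $U'$ onto one representative of each class. Then $Q$ is full in the 2-affine alternative and downward closed in the Horn alternative. If all classes are singletons, $U'$ is a term or essentially negative, respectively. Since (D1) and (D2) fail, we can choose a relation $U'$ that has a larger class and is not a single edge.

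If a class has at least three members, project onto three of them and apply Lemma~\ref{lem:triple}. Otherwise, let $\{x,y\}$ be a class with representative $x$.

Suppose that membership in $Q$ does not depend on $x$. Then $U'$ is the product of the edge on $x,y$ with a relation on the other coordinates that is neither empty nor full. There are two tuples differing in a single coordinate $z$, exactly one of which lies in that relation. Fixing their common coordinates leaves the edge and a literal on $z$. Lemmas~\ref{lem:sources}(3) and~\ref{lem:guard} apply.

Suppose instead that membership depends on $x$, so that we are in the Horn alternative. Choose a minimal tuple $c\in Q$ with $x=0$ that leaves $Q$ when $x$ is set to $1$. Since $x$ is not constant and $Q$ is downward closed, $c$ has some coordinate $z$ equal to $1$. Fix the representatives other than $x$ and $z$ as in $c$, and project $U'$ onto $x,y,z$. By minimality, the result is $(x=y)\wedge(\neg x\vee\neg z)$. Lemmas~\ref{lem:sources}(2) and~\ref{lem:guard} apply.
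\end{proof}

\subsection{Unrestricted CNF Observations}
Without a bound on the number of clauses, hardness extends to everything outside (S2).

\begin{theorem}\label{thm:unbounded}
Let $\Theta$ and $\Lambda$ be as in Theorem~\ref{thm:main}. In class (S2), $\Abd_\infty(\Theta,\Lambda)$ is in $\ptime$. Outside (S2), it is $\np$-complete if $\Omega$ is Schaefer, and $\sigtwo$-complete otherwise.
\end{theorem}
\begin{proof}
In (S2), assume by duality that $\Theta$ is Horn and the hypotheses are negative. If $\Gamma$ is satisfiable, its least model satisfies every hypothesis that is consistent with $\Gamma$. So it suffices to test the set of all such hypotheses. The other upper bounds and $\sigtwo$-hardness are obtained as in Theorem~\ref{thm:main}.

For $\np$-hardness, it suffices to make both literals optional. Indeed, with all literals as hypotheses, a CNF observation has a solution iff it is satisfiable. Call the dual of a negative hypothesis \emph{positive}. As in Case~2, a member of $\Lambda$ that is not negative makes $z$ optional, and one that is not positive makes $\neg z$ optional.

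By duality, we may therefore assume that all members are negative, so that $\Theta$ is not Horn. If some member is not positive, combine the optional $\neg z$ with a mandatory $z\vee x$ or $z\neq x$. This makes $x$ optional. Otherwise, $\Theta$ is not dual Horn either. By Proposition~\ref{prop:post}(5) and its dual, it defines $x\neq y$, and hence every relation with two tuples. Restricting a context to $\{u,b\}$ with $u\in U$ and $b\in W\setminus U$ makes one literal optional, and disequality gives the other.
\end{proof}

\subsection{Fragments of $\BD$}
We return to the two vocabularies of~\cite{BIK}. Table~\ref{tab:BD} lists some instances of the result.

\begin{corollary}\label{cor:BD}
Take a fragment over the four values of $\BD$, containing facts and equivalences as in Definition~\ref{def:fragment}, and let $\Theta$ be its language. Fix $k\geq2$ and consider solution existence for observations with at most $k$ clauses over tests.
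\begin{enumerate}
\item With information hypotheses, the problem is in $\ptime$ if $\Theta$ is Krom, IHS, or dual IHS, and in $\rp$ if $\Theta$ is affine. It is $\np$-complete for all other Horn and dual Horn languages, and $\sigtwo$-complete in the remaining cases.
\item With reliability hypotheses, the problem is in $\ptime$ if $\Theta$ is 2-affine, and in $\rp$ if $\Theta$ is affine. It is $\np$-complete for all other Krom languages, and $\sigtwo$-complete in the remaining cases.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:transfer} and Theorem~\ref{thm:main}, noting that all contexts are full. Information hypotheses are literals of both signs. They meet the condition on $\Lambda$ in every class except (S2), and $\Omega$ is Schaefer iff $\Theta$ is. Reliability hypotheses are literals and edges, including a disequality. They meet the condition on $\Lambda$ only in (D1) and (L), and $\Omega$ is Schaefer iff $\Theta$ is Krom or affine.
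\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
Further constraints on tests & Information & Reliability\\\midrule
none, or disequalities & in $\ptime$ & in $\ptime$\\
parity constraints & in $\rp$ & in $\rp$\\
implications, or all binary clauses & in $\ptime$ & $\np$-complete\\
positive ternary clauses & in $\ptime$ & $\sigtwo$-complete\\
ternary Horn clauses & $\np$-complete & $\sigtwo$-complete\\
all ternary clauses & $\sigtwo$-complete & $\sigtwo$-complete
\end{tabular}
\caption{Solution existence in $\BD$ for fixed $k\geq2$. Every fragment also contains facts and equivalences.}
\label{tab:BD}
\end{table}

The fourth truth value matters in the first row. Without the value `neither', $D$ is the relation $p^+\vee p^-$. The smallest fragment is then Krom but not affine, and $\circ p$ is not a term. Since $\Omega$ contains a disequality, Case~1 of Theorem~\ref{thm:main} applies. Thus, in the three-valued setting, abduction with reliability hypotheses is $\np$-complete for $k\geq2$ even when theories contain only facts and equivalences.

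\section{Discussion and Future Work}\label{sec:discussion}
For theories that can state facts and equivalences, we have determined which finite vocabularies permit efficient abduction from observations with a fixed number $k\geq2$ of clauses, assuming $\np\neq\rp$. Tractability does not require solutions of bounded size, even without parity constraints: in (D1) and (D2), it comes from disjoint paths. The boundary is narrow. An optional equality is tractable over 2-affine theories, but directing it, guarding it, or extending it to three variables makes abduction hard. For the Horn fragments considered here, the answer to the question of~\cite{BIK} depends on the vocabulary. They lower the complexity with information hypotheses and leave it unchanged with reliability hypotheses.

Several questions remain. Our upper bounds hold for a single observed clause, but Lemmas~\ref{lem:imp} and~\ref{lem:triple} use two, so we have not classified the case $k=1$. Our algorithm for (L) is randomised, and a deterministic one would put all six classes in $\ptime$. Finally, equivalences between tests are what reduces a many-valued fragment to a Boolean language. Without them, theories can express equations over other finite fields, or permutations of the truth values, while hiding the individual bits. Classifying such fragments appears to require both linkage problems in group-labelled graphs and the algebraic theory of constraints over larger domains.

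\end{document}
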